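\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\title{\LARGE\bf A Polynomial Lower Bound on Price Rounds in Electricity Markets with Private Line Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized electricity market lets participants keep their data private, at the expense of repeated rounds of price announcements. We ask how few rounds are possible in the convex DC model of Miehling and Teneketzis, where the operator knows the topology and admittances of the grid but not its line limits. For large $N$ and every accuracy $\eps\le N^{-20}$, we construct bounded-degree markets with at most $N$ buses, public quadratic costs and positive equilibrium prices. In these markets, every randomized mechanism that posts nodal prices with positive edge-wise sums needs $\Omega(\min\{(N\log(1/\eps))^{1/3},\sqrt N\}/\log N)$ rounds. By contrast, under regularity conditions that these markets meet, polylogarithmically many rounds suffice when the limits are public and the costs are private.
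\end{abstract}

\section{INTRODUCTION}

Deregulation has divided the data of a power system among many firms. Generation companies (GenCos) know their costs, distribution companies (DistCos) know the value of their demand, and transmission companies (TransCos) know how much power their lines can carry. A market operator (MO) that does not collect these data can still look for an efficient outcome. It posts locational marginal prices, observes what each firm would do at those prices, and revises them. Every revision requires a new response from the firms, so the number of rounds is a basic cost of decentralization.

Miehling and Teneketzis \cite{mt} analyze such a process in a model with quadratic line losses. Their MO knows the topology and all admittances, and the line limits are the only network data withheld from it. Prices follow a gradient method, and the error bound given for the proposed step-sizes decays like $1/\log t$ after $t$ rounds. The update makes little use of what the MO knows, so one might hope for a far better rule, with a round count that is polylogarithmic in both the network size and the inverse accuracy. The hope is reasonable because a response is very informative. It contains every voltage angle, and on a radial network one well-chosen price vector reveals all the limits. We show that on meshed networks no such rule exists.

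Earlier work on price-based clearing, such as \cite{motto,lavaei}, is mainly concerned with equilibria and convergence. Cutting-plane methods find prices in a number of rounds that is nearly linear in the number of goods \cite{ny,plw}. The corresponding lower bounds of \cite{ny} concern arbitrary convex functions, which need not be dual functions of a known grid. The bounds of Yarmoshik et al.\ \cite{yar} for coupled constraints restrict the operations that an algorithm may perform. Three other lines of work are closer to ours. Bhaskar et al.\ \cite{blss} prove a query lower bound for setting tolls when the latency functions of a routing network are hidden, whereas our MO knows the objective of the TransCo exactly. Bei et al.\ \cite{bcz} hide the constraints of a linear program, but their oracle returns only the index of a violated constraint. Lower bounds for linear optimization oracles \cite{jaggi,lan}, including Pokutta's recent bound for unrestricted randomized methods \cite{pok}, do not cover a TransCo with losses, whose response is a projection onto a polytope with known facet normals. We know of no earlier lower bound for the model of \cite{mt} that applies to all price updates and grows with the network.

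This paper makes two contributions. {\bf 1)} \emph{A lower bound for all price updates}: For large $N$ and $\eps\le N^{-20}$, we construct markets with at most $N$ buses that require
\[
\Omega\!\left(\frac{\min\{(N\log(1/\eps))^{1/3},\,\sqrt N\}}{\log N}\right)
\]
rounds (Theorem \ref{thm:main}). Posted prices must have positive edge-wise sums, as in \cite{mt}. The MO may know all costs, randomize, compute without limit, and add convex surcharges on individual lines and angles. {\bf 2)} \emph{A separation between two kinds of privacy}: Consider markets with equilibrium prices in $[1/2,3/2]$ and with polynomially bounded responses and Lipschitz constants, and take $\eps=N^{-20}$. Private costs alone can be handled in $O(\log^2N)$ rounds (Proposition \ref{prop:upper}), while private limits alone can force $\Omega(N^{1/3}/\log^{2/3}N)$. We do not determine the exact exponent. Our general upper bound in this regime is the $O(N\log N)$ of cutting planes.

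The proof hides a pointer-chasing problem \cite{nw} in the line limits. Its randomly switched butterflies are those of the Thorp shuffle \cite{mrs}. The subnetwork that keeps the MO from testing many limits at once is a quantitative relative of the graphs with pairwise incompatible edges that Fiorini et al.\ \cite{fhjm} use to study $\ell_\infty$ embeddings. The exchange argument in Lemma \ref{lem:round} comes from the theory of L-convex functions \cite{murota}. A cube root also appears, for a different oracle, in Nemirovski's bound for parallel optimization \cite{nem}.

\section{ENERGY MARKET MODEL}
\label{sec:model}

We use a special case of the model in \cite{mt}, so the lower bound carries over to the full model. The network is connected and has line set $\E$. Line $\{n,m\}$ has susceptance $B_{nm}>0$, conductance $G_{nm}>0$ and limit $K_{nm}>0$. Bus $n$ has a voltage angle $\theta_n$, an inelastic load $s_n\ge0$, and one generator, whose output $p_n$ lies in a compact interval $P_n$ and costs $c_n(p_n)$. A single TransCo owns all lines. We write $\theta_{nm}=\theta_n-\theta_m$.

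\subsection{Knowledge Model}

The MO knows the topology, the admittances and the loads. The TransCo knows the limits, and each GenCo knows its own $c_n$ and $P_n$. For the lower bound we also give the MO every $c_n$ and $P_n$, together with the distribution from which the limits are drawn.

\subsection{Model Assumptions}

The following assumptions are taken from \cite{mt}.

\smallskip\noindent\emph{{\bf Assumption 1} (convex DC flows)}: The power leaving bus $n$ on line $\{n,m\}$ is
\[
g(\theta_{nm})=B_{nm}\theta_{nm}+\tfrac12G_{nm}\theta_{nm}^2 ,
\]
and the injection at $n$ is $f_n(\theta)=\sum_{m}g(\theta_{nm})$. The constraints $g(\theta_{nm}),g(\theta_{mn})\le K_{nm}$ are equivalent to $|\theta_{nm}|\le k_{nm}$, where $k_{nm}>0$ solves $g(k_{nm})=K_{nm}$. We specify limits through $k_{nm}$.

\smallskip\noindent\emph{{\bf Assumption 2} (angles)}: One slack bus has angle $0$. Let $\Theta$ be the set of angle vectors that meet this condition and all limits. We consider networks in which the other angle bounds of \cite{mt}, including $|\theta_n|\le\pi$, hold throughout $\Theta$.

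\smallskip\noindent\emph{{\bf Assumption 3} (costs)}: Each $c_n$ is strongly convex.

\smallskip\noindent\emph{{\bf Assumption 4} (admissible prices)}: Every posted price vector satisfies $\lambda_n+\lambda_m>0$ on every line. We call such a vector \emph{admissible}.

\smallskip\noindent\emph{{\bf Assumption 5} (price-taking)}: In each round, each firm reports the action that maximizes its surplus at the posted terms.

\section{PRICING MECHANISMS \& EQUILIBRIA}

Since demand is inelastic, maximizing welfare amounts to solving
\begin{equation}
\min_{\theta\in\Theta,\ p_n\in P_n}\ \sum_nc_n(p_n)\quad\text{s.t.}\quad p=s+f(\theta).\tag{P}
\end{equation}
Denote the optimal value by $C^*$. At admissible prices $\lambda$, generator $n$ reports the maximizer $p_n(\lambda)$ of $\lambda_np-c_n(p)$ over $P_n$. The TransCo reports the minimizer $\theta(\lambda)$ over $\Theta$ of its negated merchandizing surplus,
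\begin{align}
\lambda^\top f(\theta)=\sum_{\{n,m\}\in\E}\Big[&(\lambda_n-\lambda_m)B_{nm}\theta_{nm}\nonumber\\[-0.6em]
&+\tfrac12(\lambda_n+\lambda_m)G_{nm}\theta_{nm}^2\Big].\label{eq:transco}
\end{align}
Each summand is strictly convex in $\theta_{nm}$, so the response is unique. The power mismatch is $h(\lambda)=f(\theta(\lambda))+s-p(\lambda)$.

\begin{definition}[Accuracy]
An admissible $\lambda$ is an \emph{equilibrium price vector} if $h(\lambda)=0$, and is \emph{$\eps$-clearing} if $\|h(\lambda)\|_\infty<\eps$. An operating point $\theta$ is \emph{$\eps$-optimal} if $(\theta,s+f(\theta))$ is feasible for (P) and costs at most $C^*+\eps$.
\end{definition}

An $\eps$-clearing vector and its responses form a competitive equilibrium with tolerance $\eps$ in the sense of \cite[Def.~1]{mt}.

\begin{definition}[Pricing Mechanism]\label{def:mech}
In each round the MO posts an admissible price vector. It may also add to the TransCo's objective \eqref{eq:transco} a surcharge
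\[
\sum_{\{n,m\}\in\E}\chi_{nm}(\theta_{nm})+\sum_n\chi_n(\theta_n),
\]
where all $\chi_{nm},\chi_n:\mathbb R\to\mathbb R$ are convex. It then observes every response exactly. Postings may depend in any way on the MO's knowledge, on earlier responses and on random choices. At the end the MO outputs a price vector or an operating point. It \emph{succeeds} if the output is $\eps$-clearing or $\eps$-optimal, respectively.
\end{definition}

This definition covers gradient, accelerated, quasi-Newton and cutting-plane price updates. The surcharges cover tolls on individual lines and proximal terms on angles.

\section{CONSTRUCTION OF THE MARKETS}
\label{sec:con}

The limits will encode a route through $T$ stages of $r$ wires each. A nearly optimal dispatch must carry a unit signal along this route, although a small amount $\tau$ can leak at each stage. Restoring the signal amplifies errors by $e^{O(\tau T)}$, which allows $\tau\approx\log(1/\eps)/T$. One round will expose only $O(1/\tau)$ switches per stage, so a width of $r\approx T/\tau$ hides the route for about $T/\log r$ rounds. The network has $N\approx rT$ buses, which explains the cube root.

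\subsection{Parameters}

Fix $N$ larger than a suitable absolute constant, $0<\eps\le N^{-20}$, and a loss ratio $\rho\in(0,1]$. Set
\[
L=\min\{\ln(1/\eps),\sqrt N\},\quad U=(NL)^{1/3},\quad\sigma=\eps^{1/3}.
\]
Let $r=2^d$ be the power of two in $(N/U,\,2N/U]$, and put
\begin{gather*}
J=\lfloor U/(600d)\rfloor,\qquad T=Jd,\\
q=4\lceil U/L\rceil,\qquad\tau=1/q,\qquad\beta=1/(1-2\tau).
\end{gather*}
Since $L\le U$, we have $4\le 4U/L\le q\le8U/L$ and $1<\beta\le2$. Using $T\le U/600$, $U^2/L=N/U$ and $\beta\le e^{4\tau}$, we obtain
\begin{equation}
16rT\le N,\qquad72Tq\le r,\qquad\beta^T\le\eps^{-1/600}.\label{eq:par}
\end{equation}
For large $N$ we also have $J\ge4$, $d\le\log_2N$, and
\begin{equation}
\sigma\le\tau/4,\qquad3N\sigma\le1.\label{eq:small}
\end{equation}

\subsection{The Hidden Route}

The \emph{wires} are the $r$ elements of $\{0,1\}^d$. The $T$ stages form $J$ consecutive \emph{blocks} of $d$ stages. In the $\ell$th stage of a block, each pair of wires that differ only in coordinate $\ell$ forms a \emph{switch}. Two \emph{arcs} leave each wire in that stage: a straight arc to the same wire and a crossing arc to the other wire of its switch.

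Every switch has a setting in $\{0,1\}$. Setting $0$ opens its two straight arcs and closes its two crossing arcs, and setting $1$ does the reverse. The open arcs of a stage therefore permute the wires. Let $\omega_t$ be the settings of stage $t$, and let $\omega=(\omega_1,\dots,\omega_T)$. The \emph{route} starts at wire $0^d$ and follows the open arcs through all stages. We build one market for each $\omega$.

\subsection{The Network}

We use scaled angles $\xi=\theta/\sigma$, writing $\xi_n$ or $\xi(n)$, and call $k_{nm}/\sigma$ the \emph{length} of a line. Susceptances equal $1$ unless stated otherwise, and $G_{nm}=\rho B_{nm}$ on all lines.

\smallskip\noindent\emph{1) Fans:} Number the arcs of a stage $i=1,\dots,2r$ and put $H_i=2r+1-i$. We omit the stage from the notation. The \emph{fan} of the stage has buses $a_i,b_i$ and the following lines:
\begin{itemize}
\item $\{b_i,b_{i+1}\}$, of length $1$, for $i<2r$;
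\item $\{b_i,a_{i+1}\}$, of length $H_i$, for $i<2r$;
\item the \emph{private line} $\{a_i,b_i\}$, of length $H_i+1$ if arc $i$ is open and $H_i+\tau$ if it is closed.
\end{itemize}
The lengths of the private lines are the only data that depend on $\omega$. All other limits are called \emph{public}. The \emph{signal} on arc $i$ is
\[
x_i=\xi(b_i)-\xi(a_i)-H_i ,
\]
so a closed arc has $x_i\le\tau$ at every feasible point.

\smallskip\noindent\emph{2) Meters:} The fans are linked through further buses called \emph{meters}. Each meter $u$ has a target $y_u$ and a residual
\[
\delta_u=y_u-\sum_{m\text{ not a meter}}B_{um}\xi_m ,
\]
where the sum runs over neighbors of $u$. There are three kinds.

For each fan bus $n$, add a bus $\bar n$ and a \emph{mirror meter} with target $0$, joined to $n$ and $\bar n$. Its residual vanishes when $\xi(\bar n)=-\xi(n)$.

Let $i',i''$ be the arcs leaving wire $0^d$ in stage $1$. Add a \emph{source meter} with target $1+H_{i'}+H_{i''}$, joined to $b_{i'},\bar a_{i'},b_{i''},\bar a_{i''}$. When the mirror residuals vanish, its residual vanishes exactly if
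\begin{equation}
x_{i'}+x_{i''}=1.\label{eq:source}
\end{equation}

For each arc $i$ of a stage $t<T$, let $i',i''$ be the arcs of stage $t+1$ that leave the wire where $i$ ends. Add a bus $z_i$ and a \emph{gate meter} with target $1+H_{i'}+H_{i''}-\beta(H_i+\tau)$. Join this meter to $b_{i'},\bar a_{i'},b_{i''},\bar a_{i''},z_i$ with susceptance $1$, and to $\bar b_i,a_i$ with susceptance $\beta$. When the mirror residuals vanish, its residual vanishes exactly if
\begin{equation}
x_{i'}+x_{i''}-\beta(x_i-\tau)=1-\xi(z_i).\label{eq:gate}
\end{equation}

The line from each $a_i$ to its mirror meter has length $1$, as does the line at each $z_i$. Every other line between a meter and a non-meter has length $N$. Finally, join all meters in a path of lines of length $\sigma/N$, and make one of them the slack bus. The public limits then imply
\begin{equation}
|\xi_u|\le\sigma\ \text{at meters},\qquad|\xi(a_i)|,\,|\xi(z_i)|\le1+\sigma.\label{eq:pin}
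\end{equation}

The number of buses is at most eight times the number of arcs, hence at most $16rT\le N$. Every degree is at most $9$, the susceptances at any bus sum to at most $12$, every length is at most $N$, and $|y_u|\le2N$. Each non-meter is adjacent to a meter, so $|\theta_n|\le\sigma(N+1)<1$ on $\Theta$.

Call the private line of arc $i$ \emph{loaded} at $\xi$ if $|\xi(b_i)-\xi(a_i)|\ge H_i+\tau/2$. The fans are designed to make loaded lines scarce.

\begin{lemma}\label{lem:fan}
If $\xi$ vanishes at the slack bus and satisfies the public limits, then at most $9q$ private lines of each fan are loaded at $\xi$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\subsection{Loads and Costs}

Put $\gamma_n=1$ at meters, and put $\gamma_n=\sigma$ and $y_n=0$ at all other buses. At every bus let $s_n=20\sigma N$, $P_n=[0,40\sigma N]$, and
\begin{equation}
c_n(p)=p+\frac{\gamma_n}{100\sigma N}\,(p-s_n+\sigma y_n)^2.\label{eq:cost}
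\end{equation}
On $P_n$ we have $|p-s_n+\sigma y_n|\le22\sigma N$, so all marginal costs lie in $[1/2,3/2]$. These costs penalize the residuals of the meters. Equations \eqref{eq:source} and \eqref{eq:gate} are thus enforced by the generators, and are not constraints of the TransCo.

\begin{lemma}\label{lem:eq}
For every $\omega$, the market has an equilibrium price vector with all entries in $[1/2,3/2]$. If $\lambda$ is $\eps$-clearing, then $\theta(\lambda)$ is $\sigma^2$-optimal.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{lemma}\label{lem:route}
At every $\sigma^2$-optimal operating point, the private lines of all $T$ arcs of the route are loaded.
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

\section{ANALYSIS}

\subsection{Information Revealed by a Round}

Lemma \ref{lem:fan} alone does not bound the progress made in a round. The TransCo solves one problem over the whole network, and the few lines that it loads might be exactly those of the route. To control this, we show that the limits that matter in a stage lie in a small set that does not depend on the other stages.

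\begin{definition}[Probe]
A \emph{probe} is a map $\omega\mapsto S(\omega)=\bigcup_{t}S_t(\omega_t)$ such that
\begin{enumerate}
\item[(i)] $S_t(\omega_t)$ is a set of at most $9q$ switches of stage $t$ that depends only on $\omega_t$;
\item[(ii)] $S(\omega')=S(\omega)$ whenever $\omega'$ agrees with $\omega$ on $S(\omega)$.
\end{enumerate}
Its \emph{outcome} is the set $S(\omega)$ together with the settings of the switches in that set.
\end{definition}

\begin{lemma}\label{lem:round}
For every admissible price vector and every surcharge in Definition \ref{def:mech}, there is a probe whose outcome determines all responses exactly.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

\begin{lemma}\label{lem:chase}
Let $\omega$ be uniformly random, and let a deterministic strategy make at most $J/2$ probes, each chosen from the earlier outcomes. The probability that one of the sets it obtains contains all $T$ switches of the route is at most $1/4$.
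\end{lemma}
\begin{proof} See Appendix E. \end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$, $0<\eps\le N^{-20}$ and $\rho\in(0,1]$, there is a finite family of markets as in Section \ref{sec:model} such that:
\begin{enumerate}
\item[(a)] They share a network with at most $N$ buses, maximum degree at most $9$, $B_{nm}\in[1,2]$ and $G_{nm}=\rho B_{nm}$. They also share their loads, production intervals and quadratic costs. Each line limit takes at most two values over the family.
\item[(b)] Each has an equilibrium price vector with all entries in $[1/2,3/2]$.
\item[(c)] On a uniformly random member of the family, every pricing mechanism that uses
\[
R\le c\,\frac{\min\{(N\ln(1/\eps))^{1/3},\,\sqrt N\}}{\ln N}
\]
rounds succeeds with probability at most $1/4$.
\end{enumerate}
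\end{theorem}

\begin{proof}
Take the markets of Section \ref{sec:con}. Statement (a) holds by construction, and (b) is part of Lemma \ref{lem:eq}. The minimum in (c) equals $U\ge N^{1/3}$, and $J\ge U/(600\log_2N)-1$. We can therefore choose $c$ and $N_0$ so that $R+2\le J/2$. By conditioning on the MO's random choices, it suffices to treat a deterministic mechanism. We first reduce both kinds of output to an operating point, and then replace the mechanism by probes.

\smallskip\noindent\underline{\emph{Part (i)}}: If the output is an admissible price vector, post it without surcharges in one more round and let $\hat\theta$ be the TransCo's response. If the output is an operating point, call it $\hat\theta$. By Lemma \ref{lem:eq} and $\eps\le\sigma^2$, success implies that $\hat\theta$ is $\sigma^2$-optimal.

\smallskip\noindent\underline{\emph{Part (ii)}}: By Lemma \ref{lem:round}, a strategy can compute $\hat\theta$ with at most $R+1$ probes. If $\hat\theta$ violates the slack condition or a public limit, the mechanism has failed. Otherwise, consider the switches that have an arc whose private line is loaded at $\hat\theta/\sigma$. By Lemma \ref{lem:fan} there are at most $9q$ of them per stage, so the constant map with this value is a probe. Make it the last probe. If the mechanism succeeds, Lemma \ref{lem:route} shows that this set contains every switch of the route. At most $J/2$ probes have been made, so Lemma \ref{lem:chase} bounds the probability of success by $1/4$.
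\end{proof}

Taking $\eps=N^{-20}$ and fixed $\rho$ shows that no pricing mechanism has a worst-case round count polynomial in $\log N$ and $\log(1/\eps)$. For $\eps\le e^{-\sqrt N}$ the bound becomes $\Omega(\sqrt N/\log N)$.

The form of the charges matters. If the MO knows the costs and may charge the TransCo the nonlinear amount $c_n(s_n+f_n(\theta))$ at each bus, then one response solves (P) in these markets. The TransCo could also simply disclose its limits. Theorem \ref{thm:main} concerns mechanisms that learn the limits only through linear nodal prices and the surcharges of Definition \ref{def:mech}.

\subsection{Comparison with Upper Bounds}

The next statement shows that both private limits and network loops are needed for the lower bound. It is included for comparison and uses familiar tools. Part (a) rests on piecewise-linear approximation at several scales, in the spirit of Hochbaum and Shanthikumar \cite{hs}, and part (c) is the center-of-gravity method \cite{ny}.

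\begin{proposition}\label{prop:upper}
Consider an $N$-bus market as in Section \ref{sec:model}, with private costs and an equilibrium price vector in $\Lambda=[1/2,3/2]^N$. Suppose the MO knows a number $\Gamma\ge4$ such that, on $[1/4,2]^N$, the map $h$ is $\Gamma$-Lipschitz and $|h_n|,|p_n-s_n|\le\Gamma$ for all $n$. For $0<\eps\le1$, an $\eps$-clearing vector can be found without surcharges in
\begin{enumerate}
\item[(a)] $O(\log^2(N\Gamma/\eps))$ rounds if the limits are public;
\item[(b)] $O(\log^2(N\Gamma/\eps))$ rounds if the limits are private and the network is radial;
\item[(c)] $O(N\log(N\Gamma/\eps))$ rounds in general.
\end{enumerate}
The markets of Theorem \ref{thm:main} meet these conditions with $\Gamma=O(N^2/\rho)$.
\end{proposition}
\begin{proof} See Appendix F. \end{proof}

\section{CONCLUSIONS \& FUTURE WORK}

At inverse-polynomial accuracy, withholding line limits from the operator can force polynomially many rounds of nodal pricing, whatever the update rule. This happens even when all costs are public, equilibrium prices are positive and the duality gap is zero. The result is a worst-case, asymptotic statement. Our networks are artificial, their limits and cost curvatures span a range polynomial in $1/\eps$, and we have not optimized the constants or the exponent $20$. It remains open to close the gap to the nearly linear upper bound, and to decide whether planar networks also require polynomially many rounds.

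\section*{APPENDIX}

\subsection*{A. Proof of Lemma \ref{lem:fan}}

For $i<j$, the path $b_i,b_{i+1},\dots,b_{j-1},a_j$ uses only public limits and has length $(j-1-i)+H_{j-1}=H_i$. Hence
\[
\xi(a_j)\ge\xi(b_i)-H_i=\xi(a_i)+x_i .
\]
Over the indices with $x_i\ge\tau/2$, the values $\xi(a_i)$ are therefore at least $\tau/2$ apart. By \eqref{eq:pin} they lie in an interval of length $2(1+\sigma)$. By \eqref{eq:small} there are at most $1+4q(1+\sigma)\le4q+2$ such indices. The same argument applied to $-\xi$ counts the lines loaded in the other direction. The total is at most $8q+4\le9q$.

\subsection*{B. Proof of Lemma \ref{lem:eq}}

On $\Theta$ we have
\begin{equation}
|f_n(\theta)|\le12\sigma N+6\sigma^2N^2\le18\sigma N.\label{eq:f}
\end{equation}
Thus $s_n+f_n(\theta)$ lies in $P_n$, at distance at least $2\sigma N$ from its endpoints. Problem (P) is then the minimization over $\Theta$ of
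\[
C(\theta)=\sum_nc_n(s_n+f_n(\theta)).
\]
Let $\theta^*$ be a minimizer. Put $p^*=s+f(\theta^*)$ and $\lambda_n^*=c_n'(p_n^*)\in[1/2,3/2]$, so that $p(\lambda^*)=p^*$. The convex function $(\lambda^*)^\top f$ has the same gradient as $C$ at $\theta^*$. The first-order condition for $C$ on the convex set $\Theta$ therefore gives $\theta(\lambda^*)=\theta^*$, and $h(\lambda^*)=0$.

Now let $\lambda$ be $\eps$-clearing. Since $\eps\le2\sigma N$, each $p_n(\lambda)$ is interior to $P_n$. Hence $\lambda_n=c_n'(p_n(\lambda))\in[1/2,3/2]$. The responses minimize the Lagrangian of (P), so
\[
\sum_nc_n(p_n(\lambda))+\lambda^\top h(\lambda)\le C^* .
\]
We have $|\lambda^\top h(\lambda)|\le\frac32N\eps$, and each $c_n$ is $\frac32$-Lipschitz on $P_n$. Consequently $C(\theta(\lambda))\le C^*+3N\eps\le C^*+\sigma^2$, by \eqref{eq:small} and $\eps=\sigma^3$.

\subsection*{C. Proof of Lemma \ref{lem:route}}

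\emph{A feasible point with zero residuals.} In each stage, give signal $1-\tau$ to the arc of the route, $\tau$ to the closed arc leaving the same wire, and $0$ to all other arcs. Set
\[
\xi(a_i)=\sum_{j<i}x_j,\qquad\xi(b_i)=H_i+\sum_{j\le i}x_j .
\]
Give all meters angle $0$, set $\xi(\bar n)=-\xi(n)$, and define $\xi(z_i)$ by \eqref{eq:gate}. All residuals vanish.

The three kinds of fan line have angle differences $1-x_{i+1}$, $H_i$ and $H_i+x_i$, which respect their lengths. Also $\xi(a_i)\in[0,1]$ and $|\xi(b_i)|\le N$. If $i$ is on the route, the left side of \eqref{eq:gate} is $1-\beta(1-2\tau)=0$. Otherwise $x_i\in\{0,\tau\}$ and $x_{i'}+x_{i''}\in\{0,1\}$, so the left side lies in $[0,3/2]$. In both cases $|\xi(z_i)|\le1$. The point is therefore feasible.

\smallskip\emph{Nearly optimal points have small residuals.} By \eqref{eq:cost},
\begin{align*}
V(\theta)&:=\frac{100N}{\sigma}\Big(C(\theta)-\sum_ns_n\Big)\\
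&=\frac{100N}{\sigma}\sum_nf_n(\theta)+\sum_n\gamma_n\Big(\frac{f_n(\theta)}{\sigma}+y_n\Big)^2 .
\end{align*}
The sum $\sum_nf_n$ is the total loss, and lies in $[0,6\sigma^2N^3]$ on $\Theta$. At a meter $u$, \eqref{eq:pin} gives
\begin{equation}
\Big|\frac{f_u(\theta)}{\sigma}+y_u-\delta_u\Big|\le14\sigma+6\sigma N^2\le7\sigma N^2.\label{eq:read}
\end{equation}
Here $14\sigma$ accounts for the angles of $u$ and its neighboring meters, and $6\sigma N^2$ for losses. By \eqref{eq:f} and \eqref{eq:read}, the point constructed above has
\[
V\le600\sigma N^4+49\sigma^2N^5+324\sigma N^3\le973\sigma N^4 .
\]
Every $\sigma^2$-optimal point thus has $V\le973\sigma N^4+100\sigma N\le33^2\sigma N^4$. The loss and the squares in $V$ are nonnegative, so \eqref{eq:read} yields
\[
|\delta_u|\le\eta:=40\sqrt\sigma N^2\qquad\text{at every meter.}
\]

\smallskip\emph{Small residuals force the signal along the route.} At a gate, replacing the three mirror angles by the negatives of their originals causes an error of at most $(2+\beta)\eta\le4\eta$. The gate's own residual is at most $\eta$, and $\xi(z_i)\le1+\sigma\le1+\eta$. Hence
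\[
x_{i'}+x_{i''}\ge\beta(x_i-\tau)-6\eta .
\]
In the same way, the source meter gives $x_{i'}+x_{i''}\ge1-3\eta$.

Write the signal on the route's arc in stage $t$ as $1-\tau-e_t$. The other arc leaving the same wire is closed and has signal at most $\tau$. Since $\beta(1-2\tau)=1$, we get $e_1\le3\eta$ and $e_{t+1}\le\beta e_t+6\eta$. By \eqref{eq:par},
\[
e_t\le6\eta T\beta^T\le240N^3\eps^{1/6-1/600}\le240N^{-3/10},
\]
which is at most $1/4$ for large $N$. Every arc of the route thus has signal at least $1/2$, and its line is loaded.

\subsection*{D. Proof of Lemma \ref{lem:round}}

The generators' responses do not depend on $\omega$. The TransCo minimizes a function $\Phi(\xi)$ that is a sum of strictly convex functions of the angle differences along lines and convex functions of single angles. Let $\xi$ be its response. Let $\xi^0$ be the unique minimizer of the \emph{pinned problem}, in which all meters are also required to have angle $0$.

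We first show that
\begin{equation}
\|\xi-\xi^0\|_\infty\le\sigma.\label{eq:compare}
\end{equation}
Put $v=\xi-\xi^0$ and $\hat v_n=\operatorname{sgn}(v_n)\max\{|v_n|-\sigma,0\}$. By \eqref{eq:pin}, $\hat v$ vanishes at the meters. The map $v_n\mapsto\hat v_n$ is nondecreasing, is $1$-Lipschitz and fixes $0$. Hence $\hat v_n$ lies between $0$ and $v_n$, and $\hat v_n-\hat v_m$ lies between $0$ and $v_n-v_m$.

Consider any single angle or any angle difference. Its values at $\xi-\hat v$ and at $\xi^0+\hat v$ lie between its values at $\xi$ and at $\xi^0$, and they have the same sum. So $\xi-\hat v$ is feasible for the TransCo, $\xi^0+\hat v$ is feasible for the pinned problem, and convexity of each term gives
\[
\Phi(\xi-\hat v)+\Phi(\xi^0+\hat v)\le\Phi(\xi)+\Phi(\xi^0).
\]
Since $\Phi(\xi^0+\hat v)\ge\Phi(\xi^0)$, the point $\xi-\hat v$ is also optimal for the TransCo. Uniqueness gives $\hat v=0$, which is \eqref{eq:compare}.

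Let $S_t$ consist of the switches of stage $t$ that have an arc whose private line is loaded at $\xi^0$. Lemma \ref{lem:fan} gives $|S_t|\le9q$. Deleting the meters leaves only the separate fans and isolated buses, so the pinned problem splits over these components. The restriction of $\xi^0$ to fan $t$, and hence $S_t$, depends only on $\omega_t$. This is property (i) of a probe.

Suppose that $\omega'$ agrees with $\omega$ on $S(\omega)$. A line whose length differs between the two markets is the private line of some arc $i$ and is not loaded at $\xi^0$. By \eqref{eq:compare} and \eqref{eq:small}, its absolute angle difference at both $\xi^0$ and $\xi$ is strictly less than
\[
H_i+\tau/2+2\sigma\le H_i+\tau .
\]
Its limit is therefore slack at both points in both markets. The two feasible sets coincide near $\xi$, and the two pinned feasible sets coincide near $\xi^0$. Local minimizers of convex problems are global, so $\omega'$ has the same $\xi$ and the same $\xi^0$. This proves property (ii), and shows that the outcome determines the response.

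\subsection*{E. Proof of Lemma \ref{lem:chase}}

We run the strategy alongside a process that exposes switches in steps $j=1,\dots,J$. Initially no switch is exposed. Call block $j$ \emph{fresh} if none of the $d$ switches that the route uses in it was exposed before step $j$, and \emph{stale} otherwise. Step $j$ has two parts:
\begin{enumerate}
\item If block $j$ is fresh and the strategy has not finished, make its next probe and expose the switches of $S(\omega)$.
\item Expose all switches of block $j$.
\end{enumerate}
The strategy sees only the outcomes of its own probes.

Suppose that $\omega'$ agrees with $\omega$ on the switches exposed under $\omega$ in the first $j$ steps. Then those steps run identically under $\omega'$. This follows by induction: the two routes agree through block $j$, so freshness agrees, and property (ii) gives the same probe outcome. Consequently, given the history of the first $j$ steps, the unexposed settings are independent fair bits.

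Condition on the history before step $j$. It determines the wire on which the route enters block $j$, and the probe that would be made next. Let $W$ be the wire on which the route leaves the block. For each wire $w$, exactly one sequence of $d$ arcs leads through the block from the entry wire to $w$. If this sequence uses an exposed switch, the block cannot be fresh with $W=w$. Otherwise all its arcs are open with probability $2^{-d}$. Thus
\begin{equation}
\Pr[\text{block $j$ is fresh and }W=w]\le1/r.\label{eq:mix}
\end{equation}

The event in \eqref{eq:mix} depends only on block $j$, so the bound still holds after we also fix all settings in later blocks. Take a stage $t>jd$. By property (i), the set $S_t$ of the next probe is now fixed. The stages between block $j$ and stage $t$ apply a fixed permutation to the wires, so at most $2|S_t|\le18q$ values of $W$ lead the route into $S_t$. The probability that step $j$ makes a probe containing the route's switch in stage $t$ is therefore at most $18q/r$.

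Let $Z$ count the pairs $(j,t)$ with $t>jd$ for which this happens. By \eqref{eq:par},
\[
\mathbb E Z\le\sum_{j=1}^J(J-j)\,d\,\frac{18q}{r}\le\frac{9JTq}{r}\le\frac J8 .
\]
A switch can be exposed before the step of its own block only by a probe. Hence the number of stale blocks is at most $Z$.

Suppose that the strategy's $k$th probe, with $k\le J/2$, contains all switches of the route. If there is a $k$th fresh block, this probe is made at its step, and every later block is stale. So there are at most $k$ fresh blocks, and $Z\ge J/2$. By Markov's inequality this has probability at most $1/4$.

\subsection*{F. Proof of Proposition \ref{prop:upper}}

The dual function is $\phi(\lambda)=\psi(\lambda)+\sum_n\phi_n(\lambda_n)$, where
\begin{align*}
\psi(\lambda)&=\max_{\theta\in\Theta}\{-\lambda^\top f(\theta)\},\\
\phi_n(\lambda_n)&=\max_{p\in P_n}\{\lambda_n(p-s_n)-c_n(p)\}.
\end{align*}
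These functions are convex. At admissible prices $\phi_n'=p_n-s_n$ and $\nabla\phi=-h$. An equilibrium $\lambda^*\in\Lambda$ therefore minimizes $\phi$, and the gap $\phi(\lambda)-\phi(\lambda^*)$ is at most $N\Gamma$ on $\Lambda$. If $|h_n(\lambda)|\ge\eps$ at some $\lambda\in\Lambda$, a step of length $\eps/\Gamma$ in coordinate $n$ lowers $\phi$ by at least $\eps^2/(2\Gamma)$. It thus suffices to find a point of $\Lambda$ whose gap is below this number.

(a) The MO knows $\psi$. Fix an integer $k\ge1$. In one phase, starting from $\lambda\in\Lambda$, post the vectors $\lambda\pm2^{-j}\mathbf 1$ for $0\le j\le k$, with entries clipped to $[1/2,3/2]$. Let $D_n(v)$ be the value of $\phi_n'$ at the clipped point $\lambda_n+v$. This function is nondecreasing and bounded by $\Gamma$ in absolute value. For $0<|v|\le1$, let $[v]$ be $v$ rounded away from zero to the nearest of the numbers $\pm2^{-j}$. The responses determine
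\[
\mu_n(w)=\int_0^wD_n([v])\,dv .
\]
For $\lambda_n+w\in[1/2,3/2]$, put $\Delta_n(w)=\phi_n(\lambda_n+w)-\phi_n(\lambda_n)$. Always $|[v]|\ge|v|$, and $|[v]|\le2|v|$ when $|v|\ge2^{-k}$. Monotonicity gives
\[
\Delta_n(w)\le\mu_n(w),\qquad\mu_n(w/2)\le\tfrac12\Delta_n(w)+2^{1-k}\Gamma .
\]
Move to the point $\lambda+w\in\Lambda$ that minimizes $\psi(\lambda+w)+\sum_n\mu_n(w_n)$. Compare it with $w=(\lambda^*-\lambda)/2$ and use the convexity of $\psi$. The new gap is at most half the old gap plus $2^{1-k}N\Gamma$. It suffices to take both $k$ and the number of phases to be $O(\log(N\Gamma/\eps))$.

(b) On a tree the angle differences vary independently. Color the buses with two colors so that adjacent buses differ, and post prices $\zeta+1$ and $\zeta-1$ on the two classes, with $\zeta>0$. The unconstrained minimizer of a summand of \eqref{eq:transco} has absolute value $B_{nm}/(\zeta G_{nm})$. For small $\zeta$ this exceeds $2\pi\ge k_{nm}$ on every line. The response then reveals every limit, and (a) applies.

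(c) For a convex function whose values on a convex body in $\mathbb R^N$ vary by at most $D$, the center-of-gravity method uses only gradients, and one of its first $k$ query points has gap at most $D(1-1/e)^{k/N}$ \cite{ny}. Apply it on $\Lambda$ with $D=N\Gamma$, and output the posted vector with the smallest mismatch.

Finally, consider the markets of Theorem \ref{thm:main}. Their supply curves have slope at most $50N$, and $|h_n|,|p_n-s_n|\le40\sigma N$. The Jacobian of $f$ has norm $O(1)$ on $\Theta$, because degrees, admittances and angles are bounded. On a connected network with a slack bus, $\sum_{\E}\theta_{nm}^2\ge\|\theta\|_2^2/N^2$. For prices in $[1/4,2]$, the objective \eqref{eq:transco} is therefore strongly convex with modulus at least $\rho/(2N^2)$. Its gradient is $O(1)$-Lipschitz in $\lambda$. Adding the first-order conditions at two price vectors shows that $\theta(\lambda)$ is $O(N^2/\rho)$-Lipschitz, and hence so is $h$.

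\end{document}
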